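\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\av}{av}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\title{Finding Nonlinear Production-Consumption Equilibrium\\ from Signs Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We show that the nonlinear production-consumption equilibrium (NPCE) can be found from qualitative information alone. Each market learns only whether it has a shortage or a surplus, and each producer only whether it makes a profit or a loss.

The obvious mechanism moves each variable by a fixed tick in the indicated direction. It can require a number of rounds exponential in the condition number $\kappa$.

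We take the tick from a power-law average of the past values instead of the current value. For monotone Lipschitz operators the mean relative imbalance falls to $\epsilon$ in $2^{\mathcal O(\log^2(1/\epsilon))}$ rounds, whatever the number $N$ of variables.

For strongly monotone operators the distance to the equilibrium is reduced by a factor $\epsilon$ in $2^{\mathcal O(\log^2 2\kappa)}\log (2N)\log(1/\epsilon)$ rounds.

The mechanism is deterministic, and each variable is updated from its own signals only. The results hold for all complementarity problems with such operators.

\section{Introduction}
Since L.~Walras the law of supply and demand has been stated qualitatively: a price rises under shortage and falls under surplus. K.~Arrow, H.~Block and L.~Hurwicz \cite{ABH} proved stability of sign-preserving adjustment, in continuous time, for gross substitutes. D.~Saari and C.~Simon \cite{SS} showed that for general economies a differential price mechanism needs not only the excess demands but also most of their derivatives.

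R.~Polyak \cite{Polyak} introduced the NPCE, which combines linear programming with the input-output model, and reduced it to a monotone variational inequality (VI). He solved the VI by the pseudo-gradient projection (PGP) method in $\mathcal O(\kappa^2\log(1/\epsilon))$ steps, and by the extra-gradient method \cite{Korpelevich} in $\mathcal O(\kappa\log(1/\epsilon))$ steps. He explains both as pricing mechanisms, by saying which variable goes up and which goes down. Their convergence, however, depends on the \emph{size} of every imbalance. A seller who has run out of stock knows that there is a shortage, but not how large it is.

We ask whether the signs are enough.

For minimization they are, because the sign of the gradient gives a descent direction \cite{Bernstein,Magnusson}. The NPCE operator has a skew-symmetric part, and there is no function to descend. Extra-gradient t\^atonnement \cite{Goktas}, compressed methods for VI \cite{Beznosikov} and payoff-based methods for monotone games \cite{DFR} all use numerical values.

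On a box the sign vector solves the linearized problem, so the generalized fictitious play of J.~Hammond \cite{Hammond} is a sign method. It converges asymptotically \cite{Hough}. For saddle points, rates are known under weak coupling or for strongly convex sets \cite{Gidel}, while classical fictitious play can be exponentially slow \cite{DP}. We know of no earlier sign method for general monotone Lipschitz operators with a subexponential bound on the number of rounds.

Our method has three building blocks.
\begin{enumerate}
\item Each variable moves by one tick from a \emph{reference value}, which is an average of its own past. The weights are those of a fractional difference \cite{Hosking} of small order $b$. For linear systems, a smaller fractional order is known to widen the sector of stability \cite{Matignon}.
\item The monotonicity inequalities for all pairs of rounds are added with non-negative weights. This is the multiplier idea of G.~Zames and P.~Falb \cite{ZF}. Our weights turn the sum into the total absolute imbalance, plus a term containing the Hilbert transform of the signals multiplied by $\mathcal O(b)$.
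\item The Hilbert transform of a bounded sequence is large only on an exponentially small share of the rounds. Therefore $b$ of order $1/\log(1/\epsilon)$ makes this term harmless, although the magnitudes are never observed.
\end{enumerate}
Theorem \ref{th:lower} shows the failure of the mechanism without memory. Theorems \ref{th:mono} and \ref{th:strong} are the main results.

\section{Nonlinear Production-Consumption Equilibrium and Signals}
Let $A$ be the balance matrix and $B$ the technological matrix. Let $p$, $c$ and $r$ be the production, consumption and factor operators; we do not restrict the signs of their values. The vector $y=(x,\lambda,v)\in\Omega=\R^N_+$, $N=2n+m$, consists of outputs, prices of goods and prices of factors. Put
\begin{equation}
g(y)=\big((I-A)^T\lambda-p(x)-B^Tv;\ c(\lambda)-(I-A)x;\ Bx-r(v)\big).
\end{equation}
By Theorem 1 of \cite{Polyak}, a vector $y^*\in\Omega$ is an NPCE if and only if
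\begin{equation}\label{eq:vi}
\inner{g(y^*),y-y^*}\le0,\qquad\forall y\in\Omega.
\end{equation}
If $p$, $-c$ and $r$ are monotone and Lipschitz, then for some $\delta\ge0$, $L>0$ and all $y,y'\in\Omega$
\begin{equation}\label{eq:ass}
\inner{g(y)-g(y'),y-y'}\le-\delta\norm{y-y'}^2,\qquad \norm{g(y)-g(y')}\le L\norm{y-y'},
\end{equation}
where the norm is Euclidean. If they are strongly monotone, then $\delta>0$, and $y^*$ exists and is unique \cite{Polyak}. In that case $\kappa=L/\delta\ge1$ is the condition number, the reciprocal of $\varkappa$ in \cite{Polyak}. From now on $g$ is any operator satisfying (\ref{eq:ass}).

A \emph{signal} at $y$ is any vector $\sigma\in\{-1,1\}^N$ with
\begin{equation}\label{eq:signal}
\sigma_ig_i(y)\ge0,\qquad1\le i\le N.
\end{equation}
If $g_i(y)=0$, either sign may be sent. In one \emph{round} a vector $y_s\in\Omega$ is posted and a signal $\sigma_s$ at $y_s$ is received.

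Let $Q=\prod_iQ_i$ be a product of closed intervals, $f$ an operator on $Q$, and $y\in Q$. The \emph{imbalance} $f^Q(y)$ is obtained from $f(y)$ by setting to zero each component for which $y_i$ is an endpoint of $Q_i$ and $f_i(y)$ points out of $Q_i$. Then $y$ solves the VI for $f$ on $Q$ if and only if $f^Q(y)=0$. Also
\begin{equation}\label{eq:red}
\inner{f(y),y'-y}\le\inner{f^Q(y),y'-y},\qquad\forall y,y'\in Q.
\end{equation}
In particular, if $f$ is monotone decreasing, so is $f^Q$. We write $[t]_\pm=\max\{\pm t,0\}$, and $P_Q$ is the projection on $Q$.

\section{Sign Projection Method}
Replacing $g$ by its sign in the PGP method gives the sign projection (SP) method with tick $h>0$:
\begin{equation}\label{eq:sp}
y_{s+1}=P_\Omega(y_s+h\sigma_s).
\end{equation}
One might expect it to settle within a number of ticks polynomial in $\kappa$. In fact, fast oscillations of some variables can sustain slower and larger oscillations of others.

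\begin{theorem}\label{th:lower}
Let $M\ge2$ be an integer, $N=2M3^M$ and $h>0$. There is an affine operator satisfying (\ref{eq:ass}) with $\kappa=52M$ for which (\ref{eq:sp}) has a periodic trajectory with
$$N^{-1/2}\norm{y_s-y^*}\ge h\,3^M/\sqrt{12M},\qquad\forall s.$$
No component of $g$ vanishes on this trajectory.
\end{theorem}
\begin{proof}
By scaling assume $h=1$. Put $\delta=1/(4M)$, $P_k=3^k$, $\omega_k=\pi/P_k$ and $\theta_k=1-2\delta k$. For $1\le k\le M$ define two functions on $\Z$. The triangular wave $Y_k$ is given by $Y_k(j)=j-P_k/2$ for $0\le j\le P_k$ and $Y_k(j+P_k)=-Y_k(j)$. With $\psi=\omega_k(j+\frac12)$, let
$$Z_k(j)=\theta_kP_k\Big(\sin\psi+\frac{\cos\psi-\cos3\psi}4\Big)-\frac{\delta P_k}2\cos\omega_kj.$$

First we check that $Z_k(j)-\delta Y_k(j)$ has the sign of $Y_k(j+1)-Y_k(j)$. Both change sign under a shift by $P_k$, so let $0\le j<P_k$, and put $t=\min\{j+\frac12,P_k-j-\frac12\}>0$. The bracket equals $\sin\psi\,(1+\frac12\sin2\psi)$, and $\theta_k\ge\frac12$. Hence the first term of $Z_k(j)$ is at least $\frac14P_k\sin\psi\ge t/2$. The function $j-P_k/2+(P_k/2)\cos\omega_kj$ is $1$-Lipschitz on $[0,P_k]$ and vanishes at both ends, so it is at most $2t$. Therefore $Z_k(j)-\delta Y_k(j)\ge t/2-2\delta t>0$.

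Index the variables by pairs $(k,j)$, with $1\le k\le M$ and $j$ taken modulo $2P_M$. Let $\hat Y(\omega),\hat Z(\omega)\in\mathbb C^M$ be the vectors of Fourier coefficients, that is, the means over $j$ of $Y_k(j)e^{-\mathrm i\omega j}$ and $Z_k(j)e^{-\mathrm i\omega j}$. Since $\cos3\psi=0$ for $k=1$, the vector $\hat Z$ vanishes except at $\pm\omega_1,\dots,\pm\omega_M$. At $\omega_k$ only its components $k$ and $k+1$ can be non-zero, the latter being absent for $k=M$. They satisfy
\begin{align*}
\operatorname{Re}\hat Z_k(\omega_k)&=\frac{P_k}2\Big(\theta_k\sin\frac{\omega_k}2+\frac{\theta_k}4\cos\frac{\omega_k}2-\frac\delta2\Big)\ge\frac{P_k\theta_{k+1}}8,\\
\operatorname{Re}\hat Z_{k+1}(\omega_k)&=-\frac{P_{k+1}\theta_{k+1}}8\cos\frac{\omega_k}2\ge-\frac{P_{k+1}\theta_{k+1}}8.
\end{align*}
Taking second differences of $Y_l$ gives $\hat Y_l(\omega_k)=-\big(2P_l\sin^2(\omega_k/2)\big)^{-1}$ for $l\ge k$. So at $\omega_k$ we have $\operatorname{Re}\hat Z^*\hat Y\le0$. Also $\norm{\hat Y}\ge P_k/5$ and $\norm{\hat Z}\le4P_k/5$. The matrix
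$$S(\omega_k)=\frac{\hat Z\hat Y^*-\hat Y\hat Z^*}{\norm{\hat Y}^2}+(\hat Z^*\hat Y)\frac{\hat Y\hat Y^*}{\norm{\hat Y}^4}$$
maps $\hat Y$ to $\hat Z$, has a negative semidefinite Hermitian part, and has norm at most $12$. Put $S(-\omega_k)=\overline{S(\omega_k)}$, and $S(\omega)=0$ at the other frequencies. This defines a real operator $S$ on $\R^N$ which commutes with shifts in $j$, with $SY=Z$, $\inner{Sy,y}\le0$ and $\norm S\le12$.

Let all components of $y^*$ equal $P_M$, and let $g(y)=(S-\delta I)(y-y^*)$. Then (\ref{eq:ass}) holds with $L=13$. The vectors $y_s(k,j)=P_M+Y_k(j+s)$ are positive, and by the sign check they satisfy (\ref{eq:sp}). Finally, the mean of $Y_M^2$ is at least $P_M^2/12$.
\end{proof}

Thus a tick that guarantees root mean square error $\epsilon$ from every starting point is at most $\epsilon2^{-\Omega(\kappa)}$. With such a tick, passing from error $2\epsilon$ to error $\epsilon$ takes $2^{\Omega(\kappa)}$ rounds. We need another mechanism.

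\section{Fractional Sign Projection Method for Finding NPCE}
For $0<b<1$ define weights by $(1-z)^b=1-\sum_{k\ge1}w_k(b)z^k$. They are positive, their sum is $1$, and
\begin{equation}\label{eq:tail}
\sum_{k\ge l}w_k(b)=\prod_{j=1}^{l-1}\Big(1-\frac bj\Big)\le l^{-b}.
\end{equation}
For an integer $q\ge2$ put
\begin{equation}
b=\frac1{16q},\qquad\tau=2^{-q},\qquad T=2^{96q^2}.
\end{equation}
Take a center $y_0\in\Omega$ and positive half-widths $a=(a_1,\dots,a_N)$. Let
$$Q=\{y\in\Omega:\ |y_i-y_{0,i}|\le a_i,\ 1\le i\le N\}.$$
Put $y_s=y_0$ for $s<0$. One \emph{run} of the fractional sign projection (FSP) method computes, for $s=1,\dots,T$,
\begin{equation}\label{eq:fsp}
\bar y_{s,i}=\sum_{k\ge1}w_k(b)\,y_{s-k,i},\qquad y_{s,i}=P_{Q_i}\big(\bar y_{s,i}+\tau a_i\sigma_{s-1,i}\big).
\end{equation}
By (\ref{eq:tail}) the sum reduces to finitely many terms.

Formulas (\ref{eq:fsp}) are a pricing mechanism. Each market keeps a reference price $\bar y_{s,i}$, in which old prices fade slowly. After a shortage it posts one tick above the reference price, and after a surplus one tick below. Producers treat outputs in the same way.

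For the analysis, continue the trajectory by $y_s=\bar y_s$ for $s>T$. Then $y_s,\bar y_s\in Q$ for all $s\in\Z$. The numbers
$$u_{s,i}=(y_{s,i}-\bar y_{s,i})/(\tau a_i)$$
lie in $[-1,1]$ and vanish unless $1\le s\le T$. We write $\av$ for the average over $s=1,\dots,T$, and put $\beta=b/2$.

\begin{lemma}\label{lm:mu}
There is a summable sequence $\mu_k=\mu_{-k}\ge0$ such that
$$\sum_{k\in\Z}\mu_k(1-e^{\mathrm ik\varphi})=|1-e^{\mathrm i\varphi}|^b.$$
The numbers $\nu_s=\sum_{j\notin[1,T]}\mu_{s-j}$ satisfy $(\av\nu_s^2)^{1/2}\le\tau^2/2$.
\end{lemma}
\begin{proof}
We have
$$|1-e^{\mathrm i\varphi}|^b=2^\beta(1-\cos\varphi)^\beta=2^\beta\sum_{j\ge1}w_j(\beta)(1-\cos^j\varphi).$$
Here $\cos^j\varphi$ is the characteristic function of the position $X_j$ of a simple random walk after $j$ steps. So we take $\mu_k=2^\beta\sum_jw_j(\beta)\Pr\{X_j=k\}$.

From $|X_j|\le j$, symmetry and (\ref{eq:tail}) we get $\sum_{k\ge l}\mu_k\le2^{\beta-1}l^{-\beta}$ for $l\ge1$. Hence $\nu_s\le2^{\beta-1}\big(s^{-\beta}+(T+1-s)^{-\beta}\big)$, and
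$$(\av\nu_s^2)^{1/2}\le2^\beta(1-2\beta)^{-1/2}T^{-\beta}\le2\tau^3\le\tau^2/2.\qedhere$$
\end{proof}

We use one fact from harmonic analysis. The discrete Hilbert transform $(Hu)_s=\pi^{-1}\sum_{k\ne0}u_{s-k}/k$ is bounded on $\ell_q(\Z)$ by a theorem of M.~Riesz. R.~Ba\~nuelos and M.~Kwa\'snicki \cite{BK} found its norm: for $2\le q<\infty$,
\begin{equation}\label{eq:hilbert}
\norm H_{\ell_q\to\ell_q}=\cot\frac\pi{2q}\le\frac{2q}\pi.
\end{equation}

\begin{lemma}\label{lm:scalar}
For arbitrary vectors $\sigma_s\in\{-1,1\}^N$ in (\ref{eq:fsp}) and every $i$:
\begin{enumerate}
\item $|y_{s,i}-y_{s-1,i}|\le2\tau a_i$;
\item $\sum_{j\in\Z}\mu_{s-j}(y_{s,i}-y_{j,i})=\tau a_i(u_{s,i}+e_{s,i})$, where $\av\big[|e_{s,i}|-\tfrac12\big]_+^2\le\tau^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index $i$ and put $\xi_s=(y_s-y_0)/(\tau a)$. The generating functions satisfy $(1-z)^b\xi(z)=u(z)$. So $(1-z)\xi(z)=(1-z)^{1-b}u(z)$. The absolute values of the coefficients of $(1-z)^{1-b}$ sum to $2$, which proves the first statement.

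The coefficients of $(1-z)^{-b}$ are $\mathcal O(k^{b-1})$ and $u(z)$ is a polynomial, so $\xi\in\ell_2$. By Lemma \ref{lm:mu}, the sequence $\sum_j\mu_{s-j}(\xi_s-\xi_j)$ is obtained from $u$ by the Fourier multiplier
$$\frac{|1-e^{\mathrm i\varphi}|^b}{(1-e^{\mathrm i\varphi})^b}=e^{-\mathrm i\beta(\varphi-\pi)},\qquad0<\varphi<2\pi.$$
Computing its Fourier coefficients, we obtain
$$u_s+e_s=\frac{\sin\pi\beta}\pi\sum_{k\in\Z}\frac{u_{s-k}}{k+\beta}.$$
The coefficient with $k=0$ differs from $1$ by at most $2\beta^2$. For $k\ne0$ the coefficient differs from $\sin(\pi\beta)/(\pi k)$ by at most $2\beta^2/k^2$, and these differences sum to at most $7\beta^2$. Therefore (\ref{eq:hilbert}) gives
$$\norm e_{\ell_q}\le(2\beta q+9\beta^2)\norm u_{\ell_q}\le T^{1/q}/8.$$
Since $[|t|-\frac12]_+^2\le2^q|t|^q$ for all real $t$, the average in the second statement is at most $2^q8^{-q}=\tau^2$.
\end{proof}

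The next lemma is the main tool. It assumes no relation between the signals and the operator.

\begin{lemma}\label{lm:main}
Let $\sigma_s\in\{-1,1\}^N$ in (\ref{eq:fsp}) be arbitrary, and let $f$ be any monotone decreasing operator on $Q$. Then
\begin{equation}\label{eq:main}
\av\sum_ia_i|f_i^Q(y_s)|\le4\av\sum_ia_i\big[\sigma_{s-1,i}f_i(y_s)\big]_-+4\tau\norm a\big(\av\norm{f(y_s)}^2\big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\rho_s=f^Q(y_s)$. We estimate
$$\Sigma=\av\Big\langle\rho_s,\ \sum_{j\in\Z}\mu_{s-j}(y_s-y_j)\Big\rangle$$
from both sides. Since $\mu$ is even and non-negative, the terms with $1\le j\le T$ contribute
$$\frac1{2T}\sum_{s,j=1}^T\mu_{s-j}\inner{\rho_s-\rho_j,y_s-y_j}\le0.$$
In the other terms we use $|y_{s,i}-y_{j,i}|\le2a_i$. Thus
\begin{equation}\label{eq:upper}
\Sigma\le\av\sum_i2\nu_sa_i|\rho_{s,i}|.
\end{equation}

Next we claim that
\begin{equation}\label{eq:align}
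\rho_{s,i}u_{s,i}\ge|\rho_{s,i}|-2\big[\sigma_{s-1,i}f_i(y_s)\big]_-.
\end{equation}
If $\sigma_{s-1,i}f_i(y_s)\le0$, this follows from $|u_{s,i}|\le1$ and $|\rho_{s,i}|\le|f_i(y_s)|$. Let $\sigma_{s-1,i}f_i(y_s)>0$. If the projection in (\ref{eq:fsp}) is inactive, then $u_{s,i}=\sigma_{s-1,i}$. If it is active, then $y_{s,i}$ is the endpoint in the direction of $f_i(y_s)$, so $\rho_{s,i}=0$. In both cases (\ref{eq:align}) holds.

Put $E_{s,i}=[|e_{s,i}|-\frac12]_+$. Lemma \ref{lm:scalar} and (\ref{eq:align}) give
$$\Sigma\ge\tau\av\sum_ia_i\Big(\tfrac12|\rho_{s,i}|-2\big[\sigma_{s-1,i}f_i(y_s)\big]_--|\rho_{s,i}|E_{s,i}\Big).$$
Together with (\ref{eq:upper}), this yields
$$\av\sum_ia_i|\rho_{s,i}|\le4\av\sum_ia_i\big[\sigma_{s-1,i}f_i(y_s)\big]_-+2\av\sum_ia_i|\rho_{s,i}|\Big(E_{s,i}+\frac{2\nu_s}\tau\Big).$$
By Lemmas \ref{lm:mu} and \ref{lm:scalar}, for each $i$ the last bracket has root mean square at most $2\tau$. The Cauchy--Schwarz inequality now gives (\ref{eq:main}).
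\end{proof}

From here on $\sigma_s$ is a signal at $y_s$. By (\ref{eq:signal}), (\ref{eq:ass}) and the first statement of Lemma \ref{lm:scalar},
\begin{equation}\label{eq:lag}
\begin{gathered}
\big[\sigma_{s-1,i}g_i(y_s)\big]_-\le|g_i(y_s)-g_i(y_{s-1})|,\\
\sum_ia_i|g_i(y_s)-g_i(y_{s-1})|\le2\tau L\norm a^2.
\end{gathered}
\end{equation}

\begin{theorem}\label{th:mono}
Let (\ref{eq:ass}) hold with $\delta\ge0$, and let (\ref{eq:vi}) have a solution with $\norm{y^*-y_0}_\infty\le R$, where $R>0$. For $0<\epsilon\le\frac12$ take $a_i=2R$ and $q=\lceil\log_2(96/\epsilon)\rceil$. Then one FSP run takes $T=2^{\mathcal O(\log^2(1/\epsilon))}$ rounds, independently of $N$, and
\begin{equation}\label{eq:mono}
\av\frac{\norm{g^\Omega(y_s)}_1}N\le\epsilon\Big(LR+\frac{\norm{g(y_0)}}{\sqrt N}\Big).
\end{equation}
\end{theorem}
\begin{proof}
We have $\norm a=2R\sqrt N$ and $\norm{g(y_s)}\le\norm{g(y_0)}+L\norm a$. Apply Lemma \ref{lm:main} with $f=g$, use (\ref{eq:lag}), and divide by $2RN$. We obtain
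$$\av\norm{g^Q(y_s)}_1/N\le24\tau\big(LR+\norm{g(y_0)}/\sqrt N\big).$$

It remains to show that $\norm{g^\Omega(y)}_1\le4\norm{g^Q(y)}_1$ for $y\in Q$. Let $V$ be the set of $i$ with $g_i^Q(y)=0\ne g_i^\Omega(y)$. Outside $V$ the two imbalances coincide. For $i\in V$ we have $|y_i-y_{0,i}|=2R$ and $g_i(y)$ points out of $Q_i$, so $g_i(y)(y_i^*-y_i)\le-R|g_i(y)|$. For every other $i$ this product is at most $3R|g_i^Q(y)|$. By monotonicity and (\ref{eq:vi}), $\inner{g(y),y^*-y}\ge0$. Hence $\sum_{i\in V}|g_i(y)|\le3\norm{g^Q(y)}_1$, as required.
\end{proof}

\textbf{Remark 1.} Bound (\ref{eq:mono}) concerns the posted vectors themselves, so in most rounds most markets nearly clear. The method also tolerates false signals. By the same proof, they add to the right side of (\ref{eq:mono}) at most $16$ times the mean of $[\sigma_{s,i}g_i(y_s)]_-$ over all $i$ and $0\le s<T$.

\section{Convergence Rate of the FSP Method}
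Now let $\delta>0$. We first show that one run approximates the unique solution $\tilde y$ of the VI for $g$ on the box $Q$. To allow restarts, the bound must not contain $\norm{g(y_0)}$, which need not be small near $y^*$.

\begin{lemma}\label{lm:box}
With $\eta=6\kappa^{1/2}\tau^{1/4}$ we have $\av\norm{y_s-\tilde y}^2\le\eta^2\norm a^2$.
\end{lemma}
\begin{proof}
Let $G_i=\big(\av(g_i(y_s)-g_i(\tilde y))^2\big)^{1/2}$, so that $\norm G\le2L\norm a$. Let $\gamma_i$ be the projection of $g_i(\tilde y)$ on $[-G_i/\sqrt\tau,G_i/\sqrt\tau]$, and put
$$f(y)=g(y)-g(\tilde y)+\gamma.$$
The operator $f$ satisfies (\ref{eq:ass}). Each $f_i(\tilde y)$ is a non-negative multiple of $g_i(\tilde y)$, so $f^Q(\tilde y)=0$. Also $(\av\norm{f(y_s)}^2)^{1/2}\le(1+\tau^{-1/2})\norm G$.

We claim that
$$\big[\sigma_{s-1,i}f_i(y_s)\big]_-\le|g_i(y_s)-g_i(y_{s-1})|+\big[|g_i(y_s)-g_i(\tilde y)|-G_i/\sqrt\tau\big]_+.$$
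If $f_i=g_i$, this follows from (\ref{eq:lag}). Otherwise, by symmetry, assume $g_i(\tilde y)>\gamma_i=G_i/\sqrt\tau$, so that $f_i<g_i$. For $\sigma_{s-1,i}=-1$ the left side is at most the first term, again by (\ref{eq:lag}). For $\sigma_{s-1,i}=1$ it is at most the second term, by the definition of $f$.

Since $[t-C]_+\le t^2/(4C)$ for $C>0$, the average of the second term is at most $\sqrt\tau\,G_i/4$. If $G_i=0$, that term vanishes. Lemma \ref{lm:main} and (\ref{eq:lag}) now give
$$\av\sum_ia_i|f_i^Q(y_s)|\le(16\tau+10\sqrt\tau)L\norm a^2\le18\sqrt\tau\,L\norm a^2.$$
Finally, by strong monotonicity, $f^Q(\tilde y)=0$ and (\ref{eq:red}),
$$\delta\norm{y_s-\tilde y}^2\le\inner{f^Q(y_s),\tilde y-y_s}\le2\sum_ia_i|f_i^Q(y_s)|.\qedhere$$
\end{proof}

Suppose we know only that $\norm{y_0-y^*}\le R$. A box that is certain to contain $y^*$ has $\norm a\ge R\sqrt N$, which would bring $N$ into the exponent. We avoid this by letting each variable learn its own half-width. Put
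$$q=\lceil77+14\log_2\kappa\rceil,\qquad\zeta=\frac1{100\kappa^2},\qquad J=\lceil100\kappa^2\ln2N\rceil.$$
Then $\eta\le10^{-5}\kappa^{-3}$. One \emph{phase} starts with $a_i=R/\sqrt N$ and repeats the following two steps $J$ times, always with the same center $y_0$.
\begin{enumerate}
\item Make one FSP run and compute $\hat y=\av y_s$.
\item If $|\hat y_i-y_{0,i}|\ge a_i/2$, double $a_i$. Otherwise multiply it by $e^{-\zeta}$.
\end{enumerate}
The next phase takes the mean of the $J$ vectors $\hat y$ as its center, and $R/2$ in place of $R$.

\begin{theorem}\label{th:strong}
Let (\ref{eq:ass}) hold with $\delta>0$, and let $\norm{y_0-y^*}\le R$. Then:
\begin{enumerate}
\item the center obtained after $k$ phases is within $2^{-k}R$ of $y^*$;
\item for $0<\epsilon\le\frac12$, a vector within $\epsilon R$ of $y^*$ is found in
\begin{equation}\label{eq:comp}
TJ\lceil\log_2(1/\epsilon)\rceil=2^{\mathcal O(\log^22\kappa)}\,\log(2N)\,\log(1/\epsilon)
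\end{equation}
rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
It is enough to show that the first phase ends within $R/2$ of $y^*$. Put $d=y^*-y_0$. Consider one run, with box solution $\tilde y$. Let $D$ be the set of indices whose half-width is doubled after it. Let $W$ be the set of indices for which the box stops $\tilde y_i$ short of $y_i^*$:
$$\tilde y_i=y_{0,i}+a_i<y_i^*\qquad\text{or}\qquad\tilde y_i=y_{0,i}-a_i>y_i^*.$$
For $i\in W$ we have $|y_i^*-\tilde y_i|=|d_i|-a_i>0$.

Let $i\notin W$. If $\tilde y_i<y_i^*$, then $\tilde y_i$ is not the right endpoint of $Q_i$, so $g_i(\tilde y)\le0=g_i(y^*)$. If $\tilde y_i>y_i^*$, then $\tilde y_i$ is not the left endpoint, so $g_i(\tilde y)\ge0\ge g_i(y^*)$. Hence (\ref{eq:ass}) gives
\begin{equation}\label{eq:wall}
\delta\norm{\tilde y-y^*}^2\le\sum_{i\in W}\big(g_i(\tilde y)-g_i(y^*)\big)(y_i^*-\tilde y_i).
\end{equation}
In particular, $\norm{\tilde y-y^*}\le\kappa R$.

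\emph{The boxes stay small.} We show by induction that $\norm a\le120\kappa^2R$. At the start $\norm a=R$. If the bound holds before a run, then Lemma \ref{lm:box} gives $\norm{\hat y-y_0}\le\eta\norm a+\kappa R+R\le3\kappa R$. The new half-widths $a^+$ therefore satisfy
$$\norm{a^+}^2\le(1-\zeta)\norm a^2+16\norm{\hat y-y_0}^2\le(1-\zeta)\norm a^2+144\kappa^2R^2\le(120\kappa^2R)^2.$$
Consequently, in every run
\begin{equation}\label{eq:small}
\kappa\eta\norm a\le0.0012R.
\end{equation}

\emph{Blocked variables that are not doubled matter little.} Let $i\in W\setminus D$. Then $y_{s,i}\ne\tilde y_i$ for more than a quarter of the rounds, since otherwise $|\hat y_i-y_{0,i}|\ge\frac34a_i-\frac14a_i$ and $i\in D$.

Apply Lemma \ref{lm:main} to the single variable $i$, with the constant operator $f=\operatorname{sign}d_i$. It shows that the share of the signals $\sigma_{0,i},\dots,\sigma_{T-1,i}$ opposite to $d_i$ exceeds $\frac1{16}-\tau$. So $d_ig_i(y_s)\le0$ for at least $T/25$ of the indices $1\le s\le T$. On the other hand $d_ig_i(\tilde y)\ge0$, because $g^Q(\tilde y)=0$. Hence
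$$g_i(\tilde y)^2\le25\av\big(g_i(y_s)-g_i(\tilde y)\big)^2.$$
Summing and using Lemma \ref{lm:box}, we get $\sum_{i\in W\setminus D}g_i(\tilde y)^2\le(5L\eta\norm a)^2$. Since $g_i(y^*)(y_i^*-\tilde y_i)\ge0$ for every $i$, the set $W\setminus D$ contributes at most $5L\eta\norm aR$ to (\ref{eq:wall}).

Put $\Delta=\big(\sum_{i\in W\cap D}(|d_i|-a_i)^2\big)^{1/2}$. The set $W\cap D$ contributes at most $L\norm{\tilde y-y^*}\Delta$ to (\ref{eq:wall}). Dividing by $\delta$ and using the arithmetic-geometric mean inequality and (\ref{eq:small}), we obtain
\begin{equation}\label{eq:err}
\norm{\tilde y-y^*}^2\le\kappa^2\Delta^2+10\kappa\eta\norm aR\le\kappa^2\Delta^2+0.012R^2.
\end{equation}

\emph{The quantity $\Delta$ is small on average.} Consider
$$\Phi=\sum_{i:\,d_i\ne0}d_i^2\big[\ln(|d_i|/a_i)\big]_+\ge0.$$
At the start $\Phi\le\frac12R^2\ln N$. In one update the shrinking half-widths increase $\Phi$ by at most $\zeta R^2$. Doubling never increases a term. For $i\in W\cap D$ it decreases the term by
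$$d_i^2\min\Big\{\ln2,\ \ln\frac{|d_i|}{a_i}\Big\}\ge\frac{d_i^2}2\Big(1-\frac{a_i}{|d_i|}\Big)\ge\frac12(|d_i|-a_i)^2.$$
So the mean of $\kappa^2\Delta^2$ over the $J$ runs is at most $\kappa^2R^2(J^{-1}\ln N+2\zeta)\le0.03R^2$.

By (\ref{eq:err}), the mean of $\norm{\tilde y-y^*}^2$ over the runs is at most $0.042R^2$. By Lemma \ref{lm:box} and (\ref{eq:small}), $\norm{\hat y-\tilde y}\le0.0012R$ in each run. The new center is therefore within $(\sqrt{0.042}+0.0012)R<R/2$ of $y^*$.
\end{proof}

\textbf{Remark 2.} For the dimensions and condition numbers of Theorem \ref{th:lower} we have $\log N=\mathcal O(\kappa)$. There the FSP method halves the error bound in $2^{\mathcal O(\log^2\kappa)}$ rounds, while the SP method with a fixed tick needs $2^{\Omega(\kappa)}$ in the worst case.

\section{Concluding Remarks}
The qualitative law of supply and demand, supplied with a long memory, is sufficient for finding the NPCE. In Theorem \ref{th:strong} each participant uses its own signals and the three common numbers $\kappa$, $R$ and $N$. Nobody needs to know $A$, $B$ or any value of $p$, $c$ and $r$.

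The trajectory does not change if each $g_i(y)$ is multiplied by an arbitrary positive function of $y$. Hence Theorem \ref{th:strong} also covers non-monotone and discontinuous operators that have the same signs as some operator satisfying (\ref{eq:ass}) with $\delta>0$.

It also applies to concave games \cite{Rosen} with non-negative scalar strategies and a strongly monotone Lipschitz pseudo-gradient. Their Nash equilibrium can be found by asking each player only whether it would prefer to move up or down.

The bounds are quasi-polynomial, and the constants given here are far too large for practical use. Theorem \ref{th:lower} concerns only the fixed-tick rule. We do not know whether some sign mechanism can replace the factor $2^{\mathcal O(\log^22\kappa)}$ in (\ref{eq:comp}) by a polynomial in $\kappa$.

\end{document}
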